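# Minimax Problems with Coupled Linear Constraints: Global Solutions and Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex-concave minimax problem becomes NP-hard once linear constraints couple its two players. We show that, for any fixed number $k$ of such constraints, this hardness does not survive a small random perturbation of their right-hand sides. If the normalized right-hand side has density at most $\sigma^{-k}$, a deterministic algorithm finds a *globally* $\varepsilon$-optimal solution by solving $O_k(\sigma^{-k/2}\log(2+\sigma/\varepsilon))$ uncoupled saddle point problems in expectation. The objective may be any continuous convex-concave function, and it is not perturbed. We prove a matching lower bound, which holds already for smooth, strongly convex-strongly concave objectives. Linear and quadratic instances are solved exactly, with high probability, in expected polynomial time. In contrast, the variant with a coupled constraint at the outer level remains NP-hard under such perturbations.

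## 1. Introduction

The *minimax problem with coupled linear constraints* is

$$
v(c):=\min_{x\in\mathcal X}\phi_c(x),\qquad \phi_c(x):=\max_{y\in\mathcal Y,\ Ax+By\le c}f(x,y). \tag{mM-I}
$$

Here $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are convex and compact, $f$ is convex-concave, and $c\in\mathbb R^k$. Tsaknakis, Hong and Zhang [24] proved that (mM-I) is NP-hard even for strongly convex-strongly concave quadratics. They derived a dual problem in the $k$ multipliers, which is again nonconvex. Their multiplier gradient descent (MGD) finds an approximate stationary point of the dual, solving one uncoupled saddle point problem per step.

The applications, however, ask for global solutions. A stationary attack on a network does not bound the damage that an attacker can do. This paper asks whether the same saddle point subproblems can deliver a global solution, with the logarithmic dependence on accuracy that is familiar from convex optimization.

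They can, once $c$ carries a little noise. Suppose that the inner problem is feasible for every $x$, as assumed in [24]. Loosen each coupled constraint by an independent uniform amount from $[\sigma,2\sigma]$. Let $R\ge\sigma$ bound the entries of $Ax$, $By$ and $c$ in absolute value, and let $\Delta=\max f-\min f$. We find $\hat x$ with $\phi_c(\hat x)\le v(c)+\varepsilon$ using

$$
O_k\Big((R/\sigma)^{k/2}\log(2+\Delta/\varepsilon)\Big) \tag{1.1}
$$

subproblems in expectation. The bound involves neither $n$ nor $m$, and no smoothness constant or condition number.

### 1.1. Representative Applications

**Attacks on network flows.** In the model of [24], an adversary injects flow that takes up link capacity, and a user then routes a demand at minimum cost. If $k$ links are exposed to attack, there are $k$ coupled constraints, whatever the size of the network. Our perturbation is a small uncertainty in these $k$ capacities. The regularizer that [24] adds to obtain strong concavity is not needed.

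**Jamming.** A user's transmission rate is concave in the user's power and convex in the jammer's. Interference limits on $k$ channels give $k$ coupled constraints [24], and the limits are the perturbed quantities.

**Low-rank nonconvex minimization.** Let $F$ be convex. Up to a constant, the problem

$$
\min_{x\in\mathcal X}\ F(x)-\tfrac12\|Ax\|_2^2+\langle c,Ax\rangle \tag{1.2}
$$

is (mM-I) with $f=F(x)-\frac12\|y\|_2^2$ and the coupled equations $Ax+y=c$. This covers quadratic programs with $k$ negative eigenvalues.

### 1.2. Contributions

- We determine the smoothed complexity of solving (mM-I) globally, up to a factor depending only on $k$ (Theorems 2.4 and 2.5). The algorithm is always correct and does not know $\sigma$.
- We identify the structure behind this result. MGD uses the sum $Ax+By$ at a saddle point. The *difference* $Ax-By$ is a monotone function of the multiplier, and it controls how far the dual function is from a quadratic (Section 3).
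- We bound the number of essentially different near-optimal multipliers, in mean square over $c$, by a constant that depends only on $k$ (Section 4). This holds at every accuracy and for every instance.
- We derive consequences for difference-of-convex and quadratic programs, and show that outer-level coupling behaves differently (Sections 6 and 7).

### 1.3. Related Works

**Coupled minimax problems.** Later algorithms for (mM-I) and its generalizations compute stationary points [6, 7, 15, 28]. Goktas and Greenwald [12] obtain global guarantees when $\phi_c$ is convex. To our knowledge, no bound logarithmic in $1/\varepsilon$ was known for global solutions of general convex-concave instances, under any perturbation model.

**Few nonconvex directions.** Quadratic programming is NP-hard with one negative eigenvalue [21]. With two, even finding a KKT point is CLS-complete [18]. By (1.2), fixing $k$ therefore does not make (mM-I) easy. Vavasis [26] approximates quadratic programs with $k$ negative eigenvalues through a number of convex subproblems proportional to $\varepsilon^{-k/2}$. Del Pia [8] gives a scheme polynomial in $1/\varepsilon$ in the Turing model.

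**Smoothed analysis.** The framework is due to Spielman and Teng [23], and we use the bounded-density model of Beier and Vöcking [4]. The closest result is that of Kelner and Nikolova [17] on low-rank quasi-concave minimization. They randomly rotate the nonlinear subspace and count the vertices of a projection, for polytopes with well-separated vertices such as 0/1 polytopes. We allow arbitrary convex sets and perturb only $k$ numbers.

**Branch-and-bound.** With second-order bounds, only boundedly many boxes per level survive near a nondegenerate minimizer [10, 27]. It is also known that generic linear perturbations produce quadratic growth; see, e.g., [9] for semialgebraic problems. These facts suggest a logarithmic rate for smooth problems, with instance-dependent constants. Our dual function can have kinks of both signs in arbitrary directions, so our cells must adapt their shape.

**Tools.** We use the enlargement of a monotone operator [5], John's ellipsoid [16], barycentric spanners [3], and the integrated maximum principle for the heat equation [1, 13]. The monotonicity of $Ax-By$ is an instance of Rockafellar's theorem on saddle functions [22]. Our local norms are modeled on Dikin ellipsoids [20] and Macbeath regions [2].

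## 2. The perturbed problem and the main results

Let $Q=[-1,1]^k$ and $\Lambda=[0,1]^k$. We write $C_k$ for quantities of the form $(2k)^{O(k)}$, which may change from line to line.

**Assumption 2.1.**

a. The sets $\mathcal X,\mathcal Y$ are nonempty, convex and compact. The function $f$ is continuous, convex in $x$ and concave in $y$.

b. (Normalization) $A\mathcal X\subseteq Q$ and $B\mathcal Y\subseteq Q$.

Following [24], define for $\lambda\in\mathbb R^k$

$$
L_c(x,y,\lambda)=f(x,y)-\langle\lambda,Ax+By-c\rangle,\qquad G_c(\lambda)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}L_c(x,y,\lambda),
$$

and let $w(c)=\min_{\lambda\in\Lambda}G_c(\lambda)$. Both $G_c$ and $w$ are Lipschitz, and $G_c=G_0+\langle c,\cdot\rangle$. Weak duality reads

$$
\phi_c(x)\le\max_{y\in\mathcal Y}L_c(x,y,\lambda)\qquad(\lambda\in\Lambda), \tag{2.1}
$$

so $v(c)\le w(c)$. We call $c\in Q$ *admissible* if $v(c)=w(c)$. The next statement is the strong duality of [24] combined with the usual multiplier bound.

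**Proposition 2.2.** *Let $c\in Q$ and $\gamma>0$. Suppose that $\max f-\min f\le\gamma$, and that for every $x\in\mathcal X$ some $y\in\mathcal Y$ satisfies $Ax+By\le c-\gamma\mathbf 1$. Then $c$ is admissible.*

*Proof.* Fix $x$. By Slater's theorem, (2.1) is an equality for some $\lambda\ge0$. Evaluating $L_c$ at the given $y$ shows that $\max f\ge\min f+\gamma\|\lambda\|_1$. Hence $\lambda\in\Lambda$ and $w(c)\le G_c(\lambda)\le\phi_c(x)$. ∎

Coupled equations are also allowed. For each one, replace the corresponding factor $[0,1]$ of $\Lambda$ by $[-1,1]$. Then (2.1) still holds and the algorithm and its analysis are unchanged. In (1.2), for instance, take $\mathcal Y=Q$ and $A\mathcal X\subseteq\frac12Q$. Every $c\in\frac12Q$ is then admissible, because $\lambda=Ax-c$ makes (2.1) an equality.

**Definition 2.3 (Saddle point oracle).** Given $\lambda\in\mathbb R^k$ and a tolerance $\eta$, the oracle returns a pair $(x,y)\in\mathcal X\times\mathcal Y$ and the value $f(x,y)$, where

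$$
\max_{y'\in\mathcal Y}L_c(x,y',\lambda)-\min_{x'\in\mathcal X}L_c(x',y,\lambda)\le\eta .
$$

This is the subproblem of MGD. It has no coupled constraints and does not depend on $c$. By the minimax theorem, an exact answer ($\eta=0$) exists.

A random vector $c\in Q$ is *$\sigma$-smooth*, for $0<\sigma\le1$, if it has a density bounded by $\sigma^{-k}$. Its coordinates need not be independent.

**Theorem 2.4 (Upper bound).** *Let Assumption 2.1 hold and let $0<\varepsilon\le1$. For every admissible $c$, Algorithm 1 returns $\hat x\in\mathcal X$ with $\phi_c(\hat x)\le v(c)+\varepsilon$. Whatever valid answers the oracle gives, it makes at most $\mathcal N_\varepsilon(c)$ calls, with tolerances at least $\varepsilon/(1000k)$, and performs $O_k(\mathcal N_\varepsilon(c)^2)$ arithmetic operations on the returned values $f(x,y)$, $Ax$, $By$. The function $\mathcal N_\varepsilon$ satisfies*

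$$
\big(\mathbb E\,\mathcal N_\varepsilon(c)^2\big)^{1/2}\le C_k\,\sigma^{-k/2}\log(2+\sigma/\varepsilon) \tag{2.2}
$$

*for every $\sigma$-smooth $c$.*

To obtain (1.1), divide the constraints by $R$ and multiply $f$ by $\sigma/(R\Delta)$. Proposition 2.2 then applies with $\gamma=\sigma/R$. The inner player's response to $\hat x$ is found by one concave maximization.

**Theorem 2.5 (Lower bound).** *Let $\sigma\le2^{-13}/k$ and $\varepsilon\le\sigma/16$. Consider the instances that satisfy Assumption 2.1, have admissible $c$, and whose objective has a $2$-Lipschitz gradient and is $\frac12$-strongly convex and $\frac12$-strongly concave. Suppose that a randomized algorithm accesses $f$ through the exact oracle, and on each such instance returns an $\varepsilon$-optimal $x$ with probability at least $2/3$. Then there are a fixed quadratic instance in this class and a $\sigma$-smooth $c$ on which its expected number of calls is at least*

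$$
\tfrac1{24}\,(2^{13}k\sigma)^{-k/2}\log_2(\sigma/\varepsilon).
$$

For fixed $k$, the smoothed complexity in this range is therefore $\Theta(\sigma^{-k/2}\log(\sigma/\varepsilon))$.

## 3. Structure of the dual function

### 3.1. A trapezoid inequality

To an oracle answer $(x,y)$ at $\lambda$ we attach

$$
\ell=L_c(x,y,\lambda),\qquad g=c-Ax-By,\qquad d=Ax-By .
$$

For an exact answer, $\ell=G_c(\lambda)$. Under the stronger assumptions of [24], $g$ is then the gradient of $G_c$.

**Lemma 3.1.** *Any two answers, at $\lambda,\lambda'$ with tolerances $\eta,\eta'$, satisfy*

$$
\Big|\ell-\ell'-\tfrac12\langle g+g',\lambda-\lambda'\rangle\Big|\le\tfrac12\langle d-d',\lambda-\lambda'\rangle+\eta+\eta'. \tag{3.1}
$$

*Proof.* We have $L_c(x,y',\lambda)\le\ell+\eta$ and $L_c(x,y',\lambda')\ge\ell'-\eta'$. Subtracting gives

$$
\ell-\ell'\ge\langle c-Ax-By',\lambda-\lambda'\rangle-\eta-\eta'.
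$$

Since $c-Ax-By'=\frac12(g+g')-\frac12(d-d')$, this is one half of (3.1). Exchanging the two answers gives the other. ∎

The left side of (3.1) is the error of the trapezoid rule, which vanishes for quadratics. We therefore look for large regions on which the right side is small.

Fix an exact answer at every $\lambda\in\mathbb R^k$, independently of $c$, and put

$$
T(\lambda)=\lambda+d(\lambda).
$$

Call a map $S:\mathbb R^k\to\mathbb R^k$ *regular* if $S-\mathrm{id}$ is monotone and takes values in $3Q$. By (3.1), $T$ is regular. It need not be continuous, and we do not assume that it is a subgradient map.

### 3.2. Local norms

For a regular $S$ and a scale $0<\delta\le1$, define the enlargement [5] and its normalized width:

$$
S_\delta(\lambda)=\{t:\ \langle t-S(\mu),\lambda-\mu\rangle\ge-\delta\ \text{ for all }\mu\in\mathbb R^k\},
$$

$$
\|\xi\|_{\lambda,\delta}=\frac1\delta\max_{t,t'\in S_\delta(\lambda)}\langle t-t',\xi\rangle .
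$$

We write $\|\xi\|_\lambda$ when the scale is clear. The sets $S_\delta(\lambda)$ are convex, and their graph is closed. By (3.1),

$$
\lambda+d\in T_\delta(\lambda)\quad\text{for every answer at $\lambda$ with tolerance at most }\delta/2. \tag{3.2}
$$

**Lemma 3.2.** *Let $S$ be regular.*

1. *If $t\in S_\delta(\lambda)$ and $t'\in S_\delta(\lambda')$, then $\langle t-t',\lambda-\lambda'\rangle\ge-4\delta$.*
2. *$S_\delta(\lambda)\subseteq\lambda+5Q$, and $\|\cdot\|_\lambda$ is a norm with $4\delta^{-1/2}\|\xi\|_2\le\|\xi\|_\lambda\le10\delta^{-1}\|\xi\|_1$.*
3. *$\|\xi\|_{\lambda,\delta}\le\|\xi\|_{\lambda,\delta/2}\le2\|\xi\|_{\lambda,\delta}$.*
4. *If $S'$ is regular and $S'-S$ is monotone, the norms of $S'$ are at least those of $S$.*
5. *If $t_\pm\in S_\delta(\lambda\pm\xi)$, then $\|\xi\|_\lambda\le8+\delta^{-1}\langle t_+-t_-,\xi\rangle$.*

*Proof.* (1) Test both points against $\mu=(\lambda+\lambda')/2$ and add.

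(2) Testing against $\mu=\lambda\pm e_i$ gives the inclusion, and with it the upper bound. For any $p$,

$$
\langle S(\lambda)+p-S(\mu),\lambda-\mu\rangle\ge\|\lambda-\mu\|_2^2-\|p\|_2\|\lambda-\mu\|_2\ge-\tfrac14\|p\|_2^2 .
$$

So $S_\delta(\lambda)$ contains a Euclidean ball of radius $2\sqrt\delta$, which gives the lower bound.

(3) We have $\frac12(S(\lambda)+S_\delta(\lambda))\subseteq S_{\delta/2}(\lambda)\subseteq S_\delta(\lambda)$.

(4) We have $S_\delta(\lambda)+(S'-S)(\lambda)\subseteq S'_\delta(\lambda)$.

(5) For $t,t'\in S_\delta(\lambda)$, part (1) gives $\langle t_+-t,\xi\rangle\ge-4\delta$ and $\langle t'-t_-,\xi\rangle\ge-4\delta$. Add these. ∎

The next result is a converse to part (5). The enlargement at one point controls $S$ on a whole ball of the local norm.

**Proposition 3.3.** *Let $S$ be regular and $\|\xi\|_\lambda,\|\xi'\|_\lambda<\frac12$. Then all $t\in S_\delta(\lambda+\xi)$ and $t'\in S_\delta(\lambda+\xi')$ satisfy*

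$$
\langle t-t',\xi-\xi'\rangle\le60\,\delta .
$$

*Proof.* See Appendix A.1. ∎

Put $\kappa=152$ and $\alpha=1/(4\kappa)$.

**Corollary 3.4.** *If $\|\mu-\lambda\|_\lambda\le\alpha$, then $\kappa^{-1}\|\cdot\|_\lambda\le\|\cdot\|_\mu\le\kappa\|\cdot\|_\lambda$.*

*Proof.* Suppose first only that $\|\mu-\lambda\|_\lambda\le\frac14$, and let $\|\xi\|_\lambda<\frac14$. Proposition 3.3 gives $\langle S(\mu+\xi)-S(\mu-\xi),\xi\rangle\le30\delta$. By Lemma 3.2(5), $\|\xi\|_\mu\le38$. Hence $\|\cdot\|_\mu\le\kappa\|\cdot\|_\lambda$. Under the stated hypothesis it follows that $\|\lambda-\mu\|_\mu\le\frac14$, so the roles of $\lambda$ and $\mu$ can be exchanged. ∎

## 4. Counting near-optimal multipliers

We need two integral estimates, both proved in Appendix A.2. The first says that the unit balls of the local norms cannot be small too often.

**Lemma 4.1.** *For a regular $S$, let $\nu(\lambda)=1/\operatorname{vol}\{\xi:\|\xi\|_{\lambda,\delta}\le1\}$. Then*

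$$
\int_{2Q}\nu(\lambda)^2\,d\lambda\le(224k^3/\delta)^k .
$$

The second transfers an $L^2$ bound from multipliers to right-hand sides.

**Lemma 4.2.** *Let $\Gamma:\mathbb R^k\to\mathbb R$ be Lipschitz, and suppose that $D(\lambda,c):=\Gamma(\lambda)+\langle c,\lambda\rangle-w(c)$ is nonnegative on $\mathbb R^k\times Q$. Then for every $\tau>0$ and every nonnegative $a\in L^2(2Q)$,*

$$
\int_Q\Big(\int_{2Q}e^{-D(\lambda,c)/\tau}a(\lambda)\,d\lambda\Big)^2dc\le(2\pi\tau)^k\int_{2Q}a(\lambda)^2\,d\lambda .
$$

When $\tau$ is proportional to $\delta$, the powers of $\delta$ in the two lemmas cancel. This is the source of the logarithmic rate.

**Theorem 4.3.** *Let $0<\delta,\rho\le1$ and $\theta\ge1$, and use the local norms of $T$ at scale $\delta$. There is a continuous function $N_\delta$ on $Q$ with the following properties.*

1. *Let $c\in Q$ and $\lambda_1,\dots,\lambda_N\in\Lambda$. If $G_c(\lambda_i)\le w(c)+\theta\delta$ for all $i$, and $\|\lambda_j-\lambda_i\|_{\lambda_i}>\rho$ for all $i<j$, then $N\le N_\delta(c)$.*
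2. *With $K=(Ck^3\theta/\rho^2)^k$ for an absolute constant $C$,*

$$
\int_QN_\delta(c)^2\,dc\le K,\qquad\max_{c\in Q}N_\delta(c)^2\le K\delta^{-k}.
$$

*Proof.* Define

$$
\Gamma(\lambda)=\max_{c\in Q}\{w(c)-\langle c,\lambda\rangle\}.
$$

This function is convex, its subgradients lie in $Q$, and $\Gamma\le G_0$ on $\Lambda$. The function $D$ of Lemma 4.2 is therefore nonnegative, and $D(\lambda_i,c)\le\theta\delta$ for points as in (1).

Choose subgradients $\Gamma'(\lambda)$ and put $S=T+\Gamma'$. The map $S$ is regular and does not depend on $c$. Write $|\cdot|_\lambda$ for its norms and $\nu$ for its function from Lemma 4.1. By Lemma 3.2(4), $|\cdot|_\lambda\ge\|\cdot\|_\lambda$. Put $r=\rho/(4\kappa^2)\le\alpha$ and $\tau=32\theta\delta$. By Lemma 3.2(2), the balls

$$
\mathcal B_i=\{\lambda:|\lambda-\lambda_i|_{\lambda_i}\le r\}
$$

lie in $2Q$. They have three further properties.

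*They are disjoint.* If $\mathcal B_i$ and $\mathcal B_j$ shared a point, Corollary 3.4 would give $|\lambda_j-\lambda_i|_{\lambda_i}\le r+\kappa^2r\le\rho$.

*Each has mass bounded below.* By Corollary 3.4, $\nu\ge\kappa^{-k}\nu(\lambda_i)$ on $\mathcal B_i$. Since $\operatorname{vol}\mathcal B_i=r^k/\nu(\lambda_i)$, we get $\int_{\mathcal B_i}\nu\ge(r/\kappa)^k$.

*On each of them, $D(\cdot,c)\le\tau$.* Let $|\xi|_{\lambda_i}\le r$. The convexity of $\Gamma$, the monotonicity of $T$ and Proposition 3.3 give

$$
\begin{aligned}
\Gamma(\lambda_i+\xi)+\Gamma(\lambda_i-\xi)-2\Gamma(\lambda_i)
&\le\langle\Gamma'(\lambda_i+\xi)-\Gamma'(\lambda_i-\xi),\xi\rangle\\
&\le\langle S(\lambda_i+\xi)-S(\lambda_i-\xi),\xi\rangle\le30\delta .
\end{aligned}
$$

As $D(\lambda_i-\xi,c)\ge0$, it follows that $D(\lambda_i+\xi,c)\le2\theta\delta+30\delta\le\tau$.

Together these properties yield

$$
N\le N_\delta(c):=e\,(\kappa/r)^k\int_{2Q}e^{-D(\lambda,c)/\tau}\nu(\lambda)\,d\lambda .
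$$

By Lemmas 4.2 and 4.1,

$$
\int_QN_\delta^2\le e^2(\kappa/r)^{2k}(64\pi\theta\delta)^k(224k^3/\delta)^k\le K.
$$

The pointwise bound follows from $D\ge0$, the Cauchy–Schwarz inequality and Lemma 4.1. ∎

## 5. A global algorithm

All local norms in this section are those of $T$. Put

$$
M=304k,\qquad H=\kappa M,\qquad h=\frac{\alpha}{6\kappa^4M}.
$$

The algorithm cannot evaluate the local norms, so it maintains approximations to them. A $k\times k$ matrix $U$ is a *frame at $(\lambda,\delta)$* if

$$
M^{-1}\|s\|_\infty\le\|Us\|_{\lambda,\delta}\le\|s\|_\infty\qquad(s\in\mathbb R^k).
$$

The *cell* of $(\lambda,U)$ is the parallelepiped $\lambda+\alpha UQ$.

### 5.1. Quadratic models and frames

**Lemma 5.1.** *Given a frame $U$ at $(\lambda,\delta)$, one can construct a quadratic polynomial $P$ with $|G_c-P|\le124k\delta$ on its cell, using $k+1$ oracle calls of tolerance $\delta/2$.*

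*Proof.* Let $u_i=\alpha Ue_i$. Call the oracle at $\lambda$ and at $\lambda+u_1,\dots,\lambda+u_k$, and index the answers by $0,1,\dots,k$. For $\xi=\sum_is_iu_i$, define

$$
P(\lambda+\xi)=\ell_0+\langle g_0,\xi\rangle+\tfrac12\sum_is_i\langle g_i-g_0,\xi\rangle .
$$

Fix $s\in Q$, and let the index $*$ denote an exact answer at $\lambda+\xi$. For two answers $a,b$, let $\mathrm{err}(a,b)$ be the expression inside the absolute value in (3.1). By (3.1), (3.2) and Proposition 3.3, $|\mathrm{err}(a,b)|\le31\delta$ for all the answers considered. Direct expansion gives

$$
G_c(\lambda+\xi)-P(\lambda+\xi)=\mathrm{err}(*,0)+\sum_is_i\cdot\tfrac12\big[\langle g_*-g_0,u_i\rangle-\langle g_i-g_0,\xi\rangle\big]
$$

and

$$
\tfrac12\big[\langle g_*-g_0,u_i\rangle-\langle g_i-g_0,\xi\rangle\big]=-\mathrm{err}(*,0)-\mathrm{err}(0,i)-\mathrm{err}(i,*).
$$

The error is thus at most $(31+93k)\delta$. ∎

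A frame loses quality when its center moves or the scale is halved. The next lemma restores the quality, so that the losses do not accumulate.

**Lemma 5.2.** *Given $U$ with $H^{-1}\|s\|_\infty\le\|Us\|_{\mu,\delta}\le H\|s\|_\infty$ for all $s$, one can compute a frame at $(\mu,\delta)$ using $C_k$ oracle calls of tolerance $\delta/2$.*

*Proof.* For each $s\in\frac1{8H}\mathbb Z^k\cap HQ$, put $\xi=Us$ and call the oracle at $\mu\pm\xi$. By (3.2) this yields $t_\pm\in T_\delta(\mu\pm\xi)$. Say that $\xi$ *passes* if $\langle t_+-t_-,\xi\rangle\le30\delta$. By Proposition 3.3, every tested vector with $\|\xi\|_\mu<\frac12$ passes. By Lemma 3.2(5), every passing vector has $\|\xi\|_\mu\le38$.

Let $W$ be a matrix of $k$ passing columns with the largest $|\det W|$. It is invertible, because the vectors $Ue_i/(8H)$ pass. By Cramer's rule, $\|W^{-1}\xi\|_\infty\le1$ for every passing $\xi$.

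Let $\beta=\max\{\|W^{-1}\xi\|_\infty:\|\xi\|_\mu\le\frac14\}$. Each $\xi$ in this ball is within $\|\cdot\|_\mu$-distance $\frac18$ of a tested vector. That vector has norm at most $\frac38$, so it passes. Hence $\beta\le1+\beta/2$, that is, $\beta\le2$. Therefore

$$
\tfrac18\|s\|_\infty\le\|Ws\|_\mu\le38k\|s\|_\infty,
$$

and $W/(38k)$ is a frame. ∎

### 5.2. The algorithm

> **Algorithm 1: Multiplier Branch-and-Bound**
>
> **Input:** $c$ and $\varepsilon$.
>
> Let $J$ be the least integer with $250k\,2^{-J}\le\varepsilon$. Let $\mathcal L_0$ consist of the $(10k/\alpha)^k$ pairs $(\lambda,I/(10k))$ whose cells tile $Q$.
>
> **For** $j=0,\dots,J$, with $\delta=2^{-j}$:
>
> 1. *Model.* For each $(\lambda,U)\in\mathcal L_j$, construct $P$ by Lemma 5.1.
> 2. *Branch.* Cut each cell into $(\alpha/h)^k$ pieces of the form $\mu+hUQ$. For each piece $\Pi$ that meets $\Lambda$, compute $p_\Pi=\min_{\Pi\cap\Lambda}P$. Let $p^*$ be the least of all these values, attained at $\hat\lambda$.
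> 3. *Stop.* If $j=J$, call the oracle at $\hat\lambda$ with tolerance $\delta/2$, and return the first component $\hat x$ of its answer.
> 4. *Bound.* Discard the pieces that miss $\Lambda$ or have $p_\Pi>p^*+248k\delta$.
> 5. *Reshape.* Start with $\mathcal L_{j+1}$ empty, and scan the remaining pieces $\mu+hUQ$. Skip a piece if $\mu\in\mu'+\frac\alpha2U'Q$ for some $(\mu',U')$ already in $\mathcal L_{j+1}$. Otherwise compute a frame at $(\mu,\delta/2)$ from $U$ by Lemma 5.2, and append $\mu$ with this frame.

Step 2 minimizes a quadratic over a polytope in $\mathbb R^k$ with at most $4k$ facets. Enumerating faces does this in $O_k(1)$ arithmetic operations.

### 5.3. Proof of Theorem 2.4

Fix a minimizer $\lambda^*$ of $G_c$ on $\Lambda$.

**Invariants.** We claim that each pair in $\mathcal L_j$ carries a frame at scale $\delta=2^{-j}$, and that some cell of $\mathcal L_j$ contains $\lambda^*$. For $j=0$ this follows from Lemma 3.2(2).

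Assume the claim for $j$. If $\mu+hUQ$ is a piece, Corollary 3.4 and Lemma 3.2(3) give

$$
H^{-1}\|s\|_\infty\le\|Us\|_{\mu,\delta/2}\le2\kappa\|s\|_\infty . \tag{5.1}
$$

So Lemma 5.2 applies in step 5. Moreover, every point of the piece is within $2\kappa h$ of $\mu$ in the norm $\|\cdot\|_{\mu,\delta/2}$.

By Lemma 5.1, $p_\Pi$ is within $124k\delta$ of $\min_{\Pi\cap\Lambda}G_c$. Hence

$$
|p^*-w(c)|\le124k\delta, \tag{5.2}
$$

and a piece containing $\lambda^*$ survives step 4. Let $\mu$ be its center. Whether or not this piece is skipped, some $(\mu',U')\in\mathcal L_{j+1}$ has $\mu\in\mu'+\frac\alpha2U'Q$. By Corollary 3.4 and (5.1),

$$
\|U'^{-1}(\lambda^*-\mu)\|_\infty\le M\|\lambda^*-\mu\|_{\mu',\delta/2}\le2\kappa^2Mh\le\alpha/2 .
$$

Thus $\lambda^*$ lies in the cell of $(\mu',U')$, and the claim holds for $j+1$.

**Correctness.** At the last level, Lemma 5.1 and (5.2) give $G_c(\hat\lambda)\le w(c)+248k\delta$. By (2.1) and admissibility,

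$$
\phi_c(\hat x)\le\max_{y\in\mathcal Y}L_c(\hat x,y,\hat\lambda)\le G_c(\hat\lambda)+\delta/2\le v(c)+\varepsilon .
$$

**Size of the lists.** Let $\mu_1,\mu_2,\dots$ be the centers of $\mathcal L_{j+1}$ in order of insertion. Let $\lambda_i\in\Lambda$ attain $p_\Pi$ in the piece that produced $\mu_i$. Step 4, Lemma 5.1 and (5.2) give

$$
G_c(\lambda_i)\le w(c)+992k\cdot\frac\delta2 . \tag{5.3}
$$

Take norms at scale $\delta/2$, and let $i<l$. Since $\mu_l$ was not skipped,

$$
\|\mu_l-\mu_i\|_{\mu_i}>\frac{\alpha}{2M}=3\kappa^4h .
$$

Suppose that $\|\lambda_l-\lambda_i\|_{\lambda_i}\le h$. By (5.1) and Corollary 3.4, the norms at consecutive points of the chain $\mu_i,\lambda_i,\lambda_l,\mu_l$ differ by a factor of at most $\kappa$. Then

$$
\|\mu_l-\mu_i\|_{\mu_i}\le2\kappa h+\kappa h+2\kappa^4h\le3\kappa^4h,
$$

a contradiction. Theorem 4.3 therefore applies with $\rho=h$ and $\theta=1000k$. It shows that $|\mathcal L_j|\le N_{2^{-j}}(c)$ for all $j\ge1$.

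**Total cost.** Each list entry costs $C_k$ calls, so we may take

$$
\mathcal N_\varepsilon(c)=C_k\Big(1+\sum_{j=1}^JN_{2^{-j}}(c)\Big).
$$

The tolerances are at least $2^{-J-1}\ge\varepsilon/(1000k)$. Step 5 takes $O_k(|\mathcal L_j||\mathcal L_{j+1}|)$ operations and the other steps take $O_k(|\mathcal L_j|)$, which gives the arithmetic bound.

For $\sigma$-smooth $c$, Theorem 4.3(2) gives

$$
\big(\mathbb E\,N_{2^{-j}}(c)^2\big)^{1/2}\le C_k\min\{\sigma^{-k/2},2^{jk/2}\}.
$$

The levels with $2^{-j}\ge\sigma$ contribute a geometric sum, which is at most $C_k\sigma^{-k/2}$. There are at most $1+\log_2(1+500k\sigma/\varepsilon)$ other levels. Minkowski's inequality now gives (2.2). ∎

## 6. Consequences

**Corollary 6.1 (Almost every right-hand side).** *Fix an instance satisfying Assumption 2.1. For Lebesgue-almost every $c\in Q$, Algorithm 1 makes $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ calls as $\varepsilon\to0$.*

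*Proof.* A uniform $c\in Q$ is $1$-smooth. Let $\varepsilon_i=2^{-2^i}$. By (2.2) and Chebyshev's inequality, $\Pr[\mathcal N_{\varepsilon_i}(c)>i2^i]\le C_k/i^2$. Apply the Borel–Cantelli lemma, and use the monotonicity of $\mathcal N_\varepsilon$ in $\varepsilon$. ∎

**Corollary 6.2 (Difference-of-convex programs).** *Let $u_1,u_2:\mathbb R^k\to\mathbb R$ be convex, with all subgradients in $Q$. Then $u_1-u_2+\langle c,\cdot\rangle$ can be minimized globally over $Q$ to accuracy $\varepsilon$, with a number of value and subgradient evaluations that satisfies (2.2).*

*Proof.* Let $G_c$ be this objective and let $\Lambda=Q$. Given subgradients $u_i'$ at $\lambda$, set $\ell=G_c(\lambda)$, $g=c+u_1'-u_2'$ and $d=u_1'+u_2'$. The subgradient inequalities imply (3.1) with $\eta=\eta'=0$. The computation of $\hat\lambda$ and its analysis use only (3.1), the bound $d\in2Q$, and the fact that $G_c=G_0+\langle c,\cdot\rangle$ is continuous. ∎

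**Corollary 6.3 (Exact solutions).** *Fix $k$ and let Assumption 2.1 hold. Let $f$ be linear or quadratic, and let $\mathcal X,\mathcal Y$ be polytopes given by inequalities, with rational data of total bit length $\mathsf s$. Let $c'$ be a $\sigma$-smooth vector rounded up to $b$ binary places, and assume that $c'$ is always admissible. For $0<\zeta<1$ there is $b_0=\mathrm{poly}(\mathsf s,\log\frac1\sigma,\log\frac1\zeta)$ with the following property. If $b\ge b_0$, an exact global solution of (mM-I) with right-hand side $c'$ is found with probability at least $1-\zeta$, in expected Turing time $\sigma^{-k}\,\mathrm{poly}(\mathsf s,b)$.*

*Proof.* See Appendix A.3. ∎

In particular, this applies to (1.2) with quadratic $F$ over an arbitrary rational polytope.

## 7. Lower bounds

### 7.1. Proof of Theorem 2.5

**The base instance.** Take $\mathcal X=[0,\frac12]^k$, $\mathcal Y=[-1,0]^k$ and $A=B=I$. Let $c$ be uniform on $[-2\sigma,-\sigma]^k$, and consider

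$$
f(x,y)=\tfrac{1+8\sigma}2\|x\|_2^2-\beta(x)-\tfrac12\|y\|_2^2 .
$$

The base instance has $\beta=0$. For any $\beta$, the inner solution is $y=c-x$, and $\lambda=x-c\in\Lambda$ makes (2.1) an equality. So $c$ is admissible, and up to a constant that depends only on $c$,

$$
\phi_c(x)=4\sigma\|x-x^*\|_2^2-\beta(x),\qquad x^*=-\frac{c}{8\sigma}\in[\tfrac18,\tfrac14]^k .
$$

**Hiding places.** Fix $c$, and let $p=\lfloor(2^{11}k\sigma)^{-1/2}\rfloor$. Then $p\ge2$ and $p\ge(2^{13}k\sigma)^{-1/2}$. Consider the numbers $a=2^{-j}$ with $j\ge3$ and $16\sigma a^2>\varepsilon$. There are at least $\frac14\log_2(\sigma/\varepsilon)\ge1$ of them.

For each such $a$, cut the cube $x^*+[a,2a]^k\subseteq\mathcal X$ into $p^k$ equal cubes. Inscribe in each an open ball of radius $r=a/(2p)$. This produces $Z\ge2$ disjoint balls, with

$$
Z\ge\tfrac14(2^{13}k\sigma)^{-k/2}\log_2(\sigma/\varepsilon).
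$$

For a ball with center $z$, define a modified instance by

$$
\beta(x)=\frac{r^2}{16}\Big(1-\frac{\|x-z\|_2^2}{r^2}\Big)_+^2 .
$$

This function is $C^1$, and inside the ball its Hessian has eigenvalues in $[-\frac14,\frac12]$. So the modified instance belongs to the class of the theorem. We have $\beta(z)\ge32k\sigma a^2$, while $4\sigma\|z-x^*\|_2^2\le16k\sigma a^2$. Since $16k\sigma a^2>\varepsilon$, every $\varepsilon$-optimal point of the modified instance lies in the ball.

**Indistinguishability.** Say that a run on the base instance *touches* a ball if its output, or the $x$-component of some oracle answer, lies in that ball. Outside the ball, $\beta$ and $\nabla\beta$ vanish. A base saddle point with $x$ outside the ball is therefore also the unique saddle point of the modified instance, with the same value.

A run that does not touch the ball thus proceeds identically on the modified instance, and fails there. Hence each ball is touched with probability at least $2/3$. Each call, and the output, touches at most one ball. The expected number of calls is therefore at least $\frac23Z-1\ge Z/6$, for every $c$ in the support. ∎

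### 7.2. Outer-level coupling

Tsaknakis, Hong and Zhang also define, and leave for future study, the problem

$$
\min_{x\in\mathcal X,\ Ax+By^*(x)\le c}\ \max_{y\in\mathcal Y}f(x,y),\qquad y^*(x)=\arg\max_{y\in\mathcal Y}f(x,y). \tag{mM-O}
$$

Perturbing $c$ does not help here.

**Proposition 7.1.** *There is a fixed interval $I\subset[-1,0]$ of positive length with the following property. Solving (mM-O) to additive accuracy $1$ is NP-hard however the rational number $c\in I$ is chosen. This holds under Assumption 2.1, with $k=1$, boxes $\mathcal X,\mathcal Y$, and a strongly convex-strongly concave quadratic $f$.*

*Proof.* There are rational constants $0<a_0<a_1<1$ for which it is NP-hard to distinguish graphs $(V,E)$ with a cut of at least $a_1|E|$ edges from graphs whose cuts all have at most $a_0|E|$ edges [14].

Use variables $x_0$, $x_i$ for $i\in V$, and $y_{ij},y_{ji}$ for $\{i,j\}\in E$, all in $[0,1]$. Let

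$$
f=\tfrac12\|x\|_2^2+Kx_0+\sum_{(i,j)}\big[(x_i-x_j)y_{ij}-\tfrac12y_{ij}^2\big],\qquad K=\frac{4(|V|+|E|+2)}{a_1-a_0},
$$

and impose $-x_0-\frac1{2|E|}\sum_{(i,j)}y^*_{ij}\le c$. Since $y^*_{ij}=(x_i-x_j)_+$, the constraint reads

$$
x_0+\frac1{2|E|}\sum_{\{i,j\}\in E}|x_i-x_j|\ge-c .
$$

Let $I=[-\frac{a_1}2,-\frac{a_0+a_1}4]$. The problem is feasible, as $x_0=1$ shows.

If there is a large cut, its indicator vector with $x_0=0$ is feasible and has value at most $\frac12(|V|+|E|)$. Otherwise the sum is at most $a_0|E|$, because a convex function on the cube is maximized at a vertex. Every feasible point then has $x_0\ge(a_1-a_0)/4$, and so has value at least $|V|+|E|+2$. ∎

## 8. Concluding Remarks

With a fixed number of coupled constraints and slightly uncertain right-hand sides, a global solution of (mM-I) costs logarithmically many uncoupled saddle point problems. The dependence on both the accuracy and the noise level is optimal.

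The result is a complexity bound, and we have not implemented the algorithm. Its numerical constants are very large and were not optimized. The factor $\sigma^{-k/2}$ is unavoidable by Theorem 2.5, so problems with many coupled constraints will require further structure. We also leave open whether the factor $\log\log(1/\varepsilon)$ in Corollary 6.1 can be removed.

## Appendix A. Proofs

### A.1. Structure of the dual function

**Proof of Proposition 3.3.** Replace $S$ by the monotone map $\delta^{-1}(S(\lambda+\cdot)-S(\lambda))$. We may then assume that $\lambda=0$, $S(0)=0$ and $\delta=1$. The norm is unchanged, and we denote it by $\|\cdot\|$.

For $z=(\xi,t)$ and $z'=(\xi',t')$, put

$$
q(z)=\langle\xi,t\rangle,\qquad b(z,z')=\langle\xi,t'\rangle+\langle\xi',t\rangle,
$$

so that $q(z\pm z')=q(z)+q(z')\pm b(z,z')$. For points $u,u'$ on the graph of $S$, monotonicity gives $q(u)\ge0$ and $b(u,u')\le q(u)+q(u')$. If $t\in S_1(\xi)$, then

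$$
b(z,u)\le q(z)+q(u)+1 . \tag{A.1}
$$

*Step 1: averages of graph points.* By definition, $S_1(0)$ is the polar of the set

$$
\mathcal W=\Big\{\frac{\mu}{1+\langle\mu,S(\mu)\rangle}:\mu\in\mathbb R^k\Big\},
$$

which contains $0$. Since $0\in S_1(0)$, the unit ball of $\|\cdot\|$ lies in $S_1(0)^\circ=\overline{\operatorname{conv}}\,\mathcal W$. The open unit ball therefore lies in $\operatorname{conv}\mathcal W$.

So each $\chi$ with $\|\chi\|<1$ is a finite convex combination $\sum_i\theta_i\mu_i/(1+q(u_i))$, where $u_i=(\mu_i,S(\mu_i))$. Give $u_i$ the weight $\theta_i/(1+q(u_i))$, and give the graph point $0$ the remaining weight. The resulting average $\bar z(\chi)$ has first component $\chi$, and the corresponding average of $q$ is at most $1$.

Averaging the inequality $b(u,u')\le q(u)+q(u')$ gives

$$
b(\bar z(\chi),\bar z(\chi'))\le2,\qquad q(\bar z(\chi))=\tfrac12b(\bar z(\chi),\bar z(\chi))\le1 .
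$$

The vector $\bar z(\chi)+\bar z(-\chi)$ has first component zero, so $q$ vanishes on it. Expanding gives $q(\bar z(\chi))\ge-3$.

*Step 2: one point.* Let $z=(\xi,t)$ with $\|\xi\|<\frac12$ and $t\in S_1(\xi)$. Averaging (A.1) gives

$$
2q(z)+\tfrac12q(\bar z(2\xi))=b(z,\bar z(2\xi))\le q(z)+2 .
$$

Hence $q(z)\le\frac72$.

*Step 3: two points.* Let $z,z'$ be as in the proposition, and let $u$ be the graph point above $-(\xi+\xi')/2$. By Step 2, $q\le\frac72$ at all three points. By (A.1), $b(z,u)\le8$ and $b(z',u)\le8$. The vector $z+z'+2u$ has first component zero, so

$$
-b(z,z')=q(z)+q(z')+4q(u)+2b(z,u)+2b(z',u)\le53 .
$$

Therefore $q(z-z')\le7+53=60$. ∎

### A.2. Counting near-optimal multipliers

**Proof of Lemma 4.1.** The graph of $S_\delta$ is closed and locally bounded. So $(\lambda,\xi)\mapsto\|\xi\|_\lambda$ is upper semicontinuous, and $\nu$ is measurable. Put

$$
V(p)=\operatorname{vol}\{\mu\in2Q:p\in S_\delta(\mu)\}.
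$$

Fix $\lambda\in2Q$. By John's theorem [16], there are a point $p_0$ and an ellipsoid $\mathcal E$ centered at $0$ with

$$
p_0+\mathcal E\subseteq S_\delta(\lambda)\subseteq p_0+k\mathcal E .
$$

By the second inclusion, the unit ball of $\|\cdot\|_\lambda$ contains $\frac\delta{2k}\mathcal E^\circ$. Hence

$$
\nu(\lambda)\le(2k/\delta)^k/\operatorname{vol}\mathcal E^\circ .
$$

Let $p\in p_0+\frac12\mathcal E$, so that $p+\frac12\mathcal E\subseteq S_\delta(\lambda)$. If also $p\in S_\delta(\mu)$, Lemma 3.2(1) gives $\mu-\lambda\in8\delta\mathcal E^\circ$. Thus $V(p)\le(8\delta)^k\operatorname{vol}\mathcal E^\circ$.

The product $\operatorname{vol}\mathcal E\cdot\operatorname{vol}\mathcal E^\circ$ is the squared volume of the Euclidean unit ball, which is at least $(4/k)^k$. Consequently,

$$
\int_{S_\delta(\lambda)}\frac{dp}{V(p)}\ge\frac{\operatorname{vol}\mathcal E}{(16\delta)^k\operatorname{vol}\mathcal E^\circ}\ge\frac{(4k\delta)^{-k}}{(\operatorname{vol}\mathcal E^\circ)^2}\ge\Big(\frac{\delta}{16k^3}\Big)^k\nu(\lambda)^2 .
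$$

Integrate over $\lambda\in2Q$ and exchange the order of integration. For fixed $p$, the integral over $\lambda$ is $1$ if $V(p)>0$, and $0$ otherwise. By Lemma 3.2(2), only $p\in7Q$ contribute. So the left side integrates to at most $14^k$. ∎

**Proof of Lemma 4.2.** The argument is the integrated maximum principle of [1, 13]. Let

$$
\psi_0=\max\{\Gamma-\tfrac12\|\cdot\|_2^2,\,-R_0\},
$$

with $R_0$ so large that the first term attains the maximum on $2Q$. Then $\psi_0$ is bounded and Lipschitz. Define

$$
\psi_s(p)=\min_\lambda\Big\{\psi_0(\lambda)+\frac{\|p-\lambda\|_2^2}{2s}\Big\}\qquad(0<s\le1).
$$

By the Hopf–Lax theorem [11, §3.3.2], $\psi$ is Lipschitz on $[0,1]\times\mathbb R^k$ and satisfies $\partial_s\psi=-\frac12\|\nabla\psi\|_2^2$ almost everywhere. It is also bounded.

Since $D\ge0$, we have $\psi_1(-c)\ge w(c)+\frac12\|c\|_2^2$ for $c\in Q$. For $\lambda\in2Q$ it follows that

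$$
D(\lambda,c)\ge\psi_0(\lambda)+\tfrac12\|c+\lambda\|_2^2-\psi_1(-c). \tag{A.2}
$$

Let $u_0=ae^{-\psi_0/\tau}$, extended by zero outside $2Q$. Let $u_s$ be its convolution with the Gaussian density of covariance $s\tau I$, so that $\partial_su=\frac\tau2\Delta u$. By (A.2), the inner integral in the lemma is at most

$$
(2\pi\tau)^{k/2}e^{\psi_1(-c)/\tau}u_1(-c).
$$

Put $\Phi(s)=\int_{\mathbb R^k}e^{2\psi_s/\tau}u_s^2$. Since $\Phi(0)=\int a^2$, it suffices to show that $\Phi(1)\le\Phi(0)$.

As $u_s\to u_0$ in $L^2$, the function $\Phi$ is continuous at $0$. For $s>0$, $u_s$ and its derivatives decay like Gaussians. So $\Phi$ is locally Lipschitz on $(0,1]$, and we may integrate by parts. For almost every $s$,

$$
\Phi'(s)=\int e^{2\psi/\tau}\Big(-\frac{u^2}\tau\|\nabla\psi\|_2^2+\tau u\,\Delta u\Big)=-\frac1\tau\int e^{2\psi/\tau}\,\|u\nabla\psi+\tau\nabla u\|_2^2\le0 .\qquad∎
$$

### A.3. Exact solutions

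**Proof of Corollary 6.3.** Let $c$ be the vector before rounding. Write $u=(x,y)$ and $\mathcal X\times\mathcal Y=\{u:Eu\le e\}$. Let $F_\lambda(u)=(\nabla_xL_c,-\nabla_yL_c)$. This map is affine in $(u,\lambda)$, monotone in $u$, and independent of $c$. The saddle points at $\lambda$ are the solutions of

$$
F_\lambda(u)+E^{\mathsf T}\pi=0,\qquad Eu\le e,\qquad\pi\ge0,\qquad\langle\pi,e-Eu\rangle=0. \tag{A.3}
$$

Under the first equation, the last expression equals $\langle\pi,e\rangle+\langle F_\lambda(u),u\rangle$, a convex quadratic. An exact oracle therefore runs in polynomial time by convex quadratic programming [19].

*Moving to a basic point.* Each complementarity pattern in (A.3), together with $\lambda\in\Lambda$, defines a polyhedron of points $z=(\lambda,u,\pi)$. It contains no line and does not depend on $c'$. On it, the quadratic $L_{c'}$ equals $G_{c'}(\lambda)$, and so is at least $w(c')$.

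Call $z$ *basic* if it is the unique minimizer of $L_{c'}$ on the affine space defined by its active constraints. As in [25], any $z$ can be moved to a basic point without increasing its value:

- If $L_{c'}$ is strictly convex on this affine space, move toward the minimizer until reaching it or a new constraint.
- Otherwise, choose a line through $z$ in this space along which $L_{c'}$ is concave. Its feasible part is a segment or a ray, on which $L_{c'}$ is bounded below. So some endpoint has no larger value, and we move there.

Every move except possibly the last lowers the dimension. The target or direction can be chosen from the active set and $c'$ alone. In homogeneous coordinates, each move is then a linear map of polynomial bit length, so the procedure takes polynomial time.

*Separation of basic values.* The Hessian of $L_{c'}$ does not depend on $c'$. The value of a basic point is therefore $p(c')$, where $p$ belongs to a fixed family of at most $2^{\mathrm{poly}(\mathsf s)}$ polynomials. These have degree at most two and coefficients of bit length $\mathrm{poly}(\mathsf s)$. Applying the procedure to a minimizer shows that $w(c')$ is such a value.

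Let $p\ne p'$ belong to the family. Along some direction $e_i$ or $e_i+e_j$, the difference $p-p'$ is a univariate polynomial of degree at most two whose leading coefficient is a constant of magnitude at least $2^{-\mathrm{poly}(\mathsf s)}$. Hence, for $\tau\le1$,

$$
\operatorname{vol}\{c\in Q:|p(c)-p'(c)|\le\tau\}\le2^{\mathrm{poly}(\mathsf s)}\sqrt\tau .
$$

Choose $\tau=2^{-\mathrm{poly}(\mathsf s,\log(1/\sigma),\log(1/\zeta))}$ so that, with probability at least $1-\zeta$, all these differences exceed $\tau$ in absolute value at $c$. Put $\varepsilon=\tau/2$. Take $b_0\ge J$ so large that rounding changes each difference by less than $\tau/2$.

Run Algorithm 1 on $c'$, and move the solution of (A.3) at $\hat\lambda$ to a basic point. Its value is within $\varepsilon$ of $w(c')$. On the event above, it therefore equals $w(c')=v(c')$. By (2.1), its $x$-component is exactly optimal. One more convex quadratic program gives the inner solution.

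*Running time.* New centers and frames are linear combinations of old ones, with rational coefficients from a finite set that depends only on $k$. Their bit lengths thus grow by $O_k(1)$ per level, and each operation takes time $\mathrm{poly}(\mathsf s,b)$.

On $\Lambda$ we have $|G_c-G_{c'}|\le k2^{-b}$. Since $b\ge J$, inequality (5.3) for $c'$ implies the same inequality for $c$ with $994k$ in place of $992k$. The choice $\theta=1000k$ covers this, so the lists still have size at most $N_{2^{-j}}(c)$. The total time is $\mathcal N_\varepsilon(c)^2\,\mathrm{poly}(\mathsf s,b)$, and (2.2) completes the proof. ∎
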